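# A Short Proof of the Regret Bound for Online Similarity Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the high-probability regret bound of Rakhlin, Abernethy and Bartlett for sequentially predicting maps with a small image. The standard proof bounds the expected cost of exponential weights and then applies a martingale concentration inequality. We show that one argument does both jobs. The realized regret is controlled by a log-likelihood ratio, and the required estimate of this ratio holds because a concave function that vanishes at $-1$ and $0$ is nonpositive to the right of $0$. We obtain the theorem as printed, where the weights include the current round, and its online version. The online version requires two corrections to the printed constants, and we prove that both are necessary.

## 1. Introduction

Clustering and feature selection both ask for a few representatives of a large collection of objects. Rakhlin et al. (2007) model such tasks as a repeated game. On each round the learner picks a map from $A$ objects to at most $m$ of $B$ candidates and pays for each assignment. Their main result, Theorem 2.1, says that a learner who samples maps with exponential weights is, with high probability, within $O(\sqrt T)$ of the best fixed map after $T$ rounds.

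They count the maps and invoke Corollary 4.2 of Cesa-Bianchi and Lugosi (2006), which contains the work. The proof of that corollary is the simplest earlier one we know, and it has three parts.

1. **Hoeffding's Lemma:** A second-derivative bound and Taylor's theorem compare an exponential moment with a mean.

2. **Expected Regret:** The total weight is estimated from below and, by the lemma, from above. This bounds the sum of the learner's conditional mean costs.

3. **Concentration:** The realized costs are compared with their conditional means by the Hoeffding–Azuma inequality. Its proof uses the lemma again, followed by iterated conditioning and Markov's inequality.

The division persists in recent work. For instance, the exact identity for sampled regret in (Balsubramani, 2026, Theorem 3.9) carries the centered martingale as a separate term. Luo and Schapire (2014, Section 3.4) do avoid concentration inequalities, but their algorithm takes the confidence level as a parameter and their constant is larger.

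The conditional mean that links parts 2 and 3 does not appear in the theorem, and the contribution of this paper is a proof that never introduces it. We keep the second-derivative bound, iterated conditioning and Markov's inequality, and use each once. Hoeffding's lemma, the expected regret bound and the centered martingale are no longer needed, and nothing is lost in the constants.

The complete proof is in Section 2. Section 3 applies it to the sampling algorithm of Rakhlin et al. Section 4, on which the proof does not depend, shows that the constants of the online version cannot be improved.

## 2. Formal Setting

Write $[n]=\{1,\dots,n\}$ and fix integers $A\ge1$, $B\ge2$ and $1\le m\le B$. (For $B=1$ there is only one map and no regret.) Let
$$\Pi_m=\{\pi:[A]\to[B] \text{ s.t. } |\mathrm{image}(\pi)|\le m\}.$$
On round $t\in[T]$ an adversary fixes costs $c^t_{i,j}\in[0,1]$, which may depend on the earlier rounds, and the learner draws $\pi^t\in\Pi_m$. The cost of a map is $c^t_\pi=\sum_i c^t_{i,\pi(i)}\in[0,A]$. The cumulative costs and the regret are
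$$C^t_\pi=\sum_{r=1}^t c^r_\pi,\qquad \hat C^t=\sum_{r=1}^t c^r_{\pi^r},\qquad R=\hat C^T-\min_{\pi\in\Pi_m}C^T_\pi .$$
Let $\mathbb E_t$ denote expectation given the costs of rounds $1,\dots,t$ and the maps $\pi^1,\dots,\pi^{t-1}$. We write $\pi^t\sim p$ when $p$ is the law of $\pi^t$ under this conditioning.

For a learning rate $\eta>0$, the exponential weights (Littlestone & Warmuth, 1994) are
$$u^t_\pi=\frac{\exp(-\eta C^t_\pi)}{\sum_{\pi'\in\Pi_m}\exp(-\eta C^t_{\pi'})},\tag{1}$$
so $u^0$ is uniform. We seek bounds of the form
$$R\le A\sqrt{\frac T2K}+A\sqrt{\frac T2\ln\frac1\delta}.\tag{2}$$

Put $L=m\ln(B/m)+A\ln m$. Rakhlin et al. state (2) with $K=L$, $\eta=\sqrt{8L/T}$ and $\pi^t\sim u^t$. Their left side is written with $\hat C^t$, which is covered because $\hat C^t\le\hat C^T$.

The weights $u^t$ involve the costs of round $t$, so an online learner must use $u^{t-1}$ instead. Two corrections are then needed. The rate must be divided by $A$, the range of the costs, and $K$ must be at least $\ln|\Pi_m|$, which can exceed $L$. With these corrections the statement is exactly what Corollary 4.2 of Cesa-Bianchi and Lugosi yields. We prove both versions.

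**Theorem 2.1** *For any $\delta\in(0,1)$, inequality (2) holds with probability at least $1-\delta$ in each of the following cases.*

*(a) (Online.) $\pi^t\sim u^{t-1}$, $K\ge\ln|\Pi_m|$ and $\eta=\frac1A\sqrt{8K/T}$.*

*(b) (As printed.) $\pi^t\sim u^t$, $K=L$ and $\eta=\sqrt{8L/T}$.*

Every map in $\Pi_m$ takes its values in some $m$-subset of $[B]$, so in (a) one may take $K=\ln\binom Bm+A\ln m$. This is at most $L+m$, since $\binom Bm\le(eB/m)^m$.

*Proof.* Define
$$\ell^t_\pi=\ln\frac{u^{t-1}_\pi}{u^t_\pi},\qquad Y=\sum_{t=1}^T\ell^t_{\pi^t},\qquad \rho=\frac{\eta^2A^2}8,\qquad d=\ln\frac1\delta .$$
By (1), the difference $\ell^t_\pi-\eta c^t_\pi$ does not depend on $\pi$. Hence, for a best map $\pi^*$,
$$\eta R=Y-\sum_{t=1}^T\ell^t_{\pi^*}=Y+\ln\frac{u^T_{\pi^*}}{u^0_{\pi^*}}\le Y+\ln|\Pi_m|.\tag{3}$$

Fix $t$ and consider
$$f(s)=\ln\Big(\sum_\pi u^{t-1}_\pi e^{s\ell^t_\pi}\Big)-\rho s(s+1).$$
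Since $u^{t-1}$ and $u^t$ both sum to one, $f(0)=f(-1)=0$. The second derivative of the logarithm is the variance of $\ell^t_\pi$ when $\pi$ has probability proportional to $u^{t-1}_\pi e^{s\ell^t_\pi}$. The values $\ell^t_\pi$ lie in an interval of length $\eta A$, so this variance is at most $(\eta A/2)^2=2\rho$. Thus $f$ is concave, and therefore nonpositive to the right of its two zeros:
$$\sum_\pi u^{t-1}_\pi e^{s\ell^t_\pi}\le e^{\rho s(s+1)}\qquad\text{for all } s>0.\tag{4}$$

(a) The left side of (4) is $\mathbb E_t\exp(s\ell^t_{\pi^t})$. Conditioning on one round at a time gives $\mathbb Ee^{sY}\le e^{T\rho s(s+1)}$, and here $T\rho=K$. By Markov's inequality, with probability at least $1-\delta$,
$$Y\le K(s+1)+d/s .$$
Take $s=\sqrt{d/K}$. Then (3) gives $\eta R\le2K+2\sqrt{Kd}$, which is (2).

(b) The left side of (4) is now $\mathbb E_t\exp((s+1)\ell^t_{\pi^t})$, and $T\rho=A^2L$. The same two steps give $Y\le A^2Ls+d/(s+1)$ with probability at least $1-\delta$. Take $s=\frac1A\sqrt{d/L}$. Since $L\ge\ln(B/m)+\ln m=\ln B$, we have $\ln|\Pi_m|\le A\ln B\le AL$. Then (3) gives $\eta R\le AL+2A\sqrt{Ld}$, which is (2) with its first term halved. ∎

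Several ingredients of this proof come from earlier work. Identity (3) is the telescoping of the mix loss (see de Rooij et al., 2014), written for the sampled maps. Reading the second derivative as a variance is the usual first step toward Hoeffding's lemma (Boucheron et al., 2013, Lemma 2.2). Comparing a learner with its one-step look-ahead is the method of Kalai and Vempala (2005), and Abernethy et al. (2019) connect that method to differential privacy to bound expected regret.

Inequality (4) is itself known in the privacy literature, where it says that an $\varepsilon$-bounded-range mechanism satisfies $\varepsilon^2/8$-zero-concentrated differential privacy (Cesar & Rogers, 2021). The step from such an inequality to a tail bound is in (Bun & Steinke, 2016). Cesar and Rogers bound the mean and the centered exponential moment separately. The closest argument to ours is that of Rogers and Steinke (2021), who also use the normalization at $s=-1$. They apply Hoeffding's lemma there to bound the mean, and then apply it again at $s>0$. What we add is to read (4) directly from the two zeros of $f$, and to observe that, through (3), it is the entire regret analysis.

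## 3. Application to Randomized Map Prediction

The Randomized Map Prediction (RMP) algorithm of Rakhlin et al. stores only the matrix $w_{i,j}=\exp(-\eta\sum_{r<t}c^r_{i,j})$, which we index here for online play. It draws an $m$-subset $S\subseteq[B]$ with probability proportional to $\prod_i\sum_{j\in S}w_{i,j}$. Independently for each $i$, it then sets $\pi(i)=j\in S$ with probability proportional to $w_{i,j}$.

The sums over $S$ cancel when these probabilities are multiplied. The pair $(S,\pi)$ therefore has probability proportional to
$$\prod_{i=1}^A w_{i,\pi(i)}=\exp(-\eta C^{t-1}_\pi).$$
So RMP runs exponential weights on the $\binom Bm m^A$ pairs $(S,\pi)$ with $\mathrm{image}(\pi)\subseteq S$, a reduction due to Abernethy et al. (2007). The proof of Theorem 2.1(a) uses only the number of actions and the range of their costs, so it applies to these pairs unchanged.

**Corollary 3.1** *Let $K=\ln\binom Bm+A\ln m$ and $\eta=\frac1A\sqrt{8K/T}$. For any $\delta\in(0,1)$, RMP with exact sampling of $S$ satisfies (2) with probability at least $1-\delta$.*

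## 4. A Matching Lower Bound

One might hope to keep the printed constants while playing online. The next theorem rules this out.

**Theorem 4.1** *Let $m\ge2$, $A,B\ge2m$ and $N=|\Pi_m|$. Fix $\kappa>0$ and*
$$b<\frac{\ln N}\kappa+\frac{\kappa A^2}8.\tag{5}$$
*Suppose $\pi^t\sim u^{t-1}$ with $\eta=\kappa/\sqrt T$. There is a $\delta\in(0,1)$ such that, for infinitely many $T$, some fixed cost sequence gives*
$$\mathbb P\left(R>b\sqrt T+A\sqrt{\frac T2\ln\frac1\delta}\right)>\delta .$$

*Proof.* We concentrate the weight on two maps, make their costs alternate, and finally let one of them win.

Arrange $1,\dots,2m$ in a cycle. Give each $i\in[A]$ an edge of the cycle, using every edge at least once. Let $c^t_{i,j}$ equal $x_t$ if $j$ is the odd endpoint of that edge, $y_t$ if $j$ is its even endpoint, and $1$ otherwise. Take $T=k^3$ and $n=k^2$, where $k\to\infty$ through even integers. Set $(x_t,y_t)=(0,0)$ on the first $n$ rounds and $(0,1)$ on the last $n$. Fill the middle rounds with consecutive pairs $(1,0),(0,1)$.

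Let $\sigma\in\Pi_m$ send every $i$ to its odd endpoint, and let $\tau\in\Pi_m$ send every $i$ to its even endpoint. The only vertex covers of the cycle with at most $m$ vertices are the odd vertices and the even vertices. So every other map in $\Pi_m$ sends some $i$ off its edge, and pays at least $n$ in the first $n$ rounds. Every map pays at least $A$ on each middle pair, while $\tau$ pays $0$ and then $A$. Throughout the middle rounds, the maps other than $\sigma,\tau$ therefore trail $\tau$ by at least $n$, and their total weight is at most
$$Ne^{-\eta n}=Ne^{-\kappa\sqrt k}=o(1/T).$$
At time $T$, the map $\sigma$ beats all others by at least $n$, so $u^T_\sigma\to1$. The equalities in (3) give
$$\eta R=Y+\ln N+o(1),\tag{6}$$
with a deterministic error term.

The terms of $Y$ are independent. Each has variance at most $\eta^2A^2/4$, and each has nonnegative mean because that mean is a relative entropy.

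Consider a middle pair of rounds $t+1,t+2$. Up to uniform errors of $o(1/T)$ in the probabilities, $u^t_\sigma=u^{t+2}_\sigma=\frac12$, and the learner's two costs lie in $\{0,A\}$ and equal $A$ with probabilities
$$\frac12\qquad\text{and}\qquad\frac1{1+e^{-\eta A}}=\frac12+\frac{\eta A}4+O(\eta^3).$$
The pair contributes
$$\eta\left(c^{t+1}_{\pi^{t+1}}+c^{t+2}_{\pi^{t+2}}-A\right)+\ln\frac{u^t_\sigma}{u^{t+2}_\sigma}$$
to $Y$. This has mean $(1+o(1))\eta^2A^2/4$ and variance $(1+o(1))\eta^2A^2/2$. There are $(1+o(1))T/2$ middle pairs and $o(T)$ other rounds, so
$$\mathbb EY\ge\frac{\kappa^2A^2}8-o(1),\qquad \operatorname{Var}Y\to\frac{\kappa^2A^2}4 .$$

Each term of $Y$ is within $\eta A\to0$ of its mean. By (6) and Lindeberg's central limit theorem, $(R-\mathbb ER)/(A\sqrt T/2)$ converges in law to a standard normal $G$. By (5) and (6), there is a $\gamma>0$ with $\mathbb ER\ge(b+\gamma A/2)\sqrt T$ for all large $k$.

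Put $\delta=e^{-z^2/2}$ with $z\ge\gamma$, so that $A\sqrt{(T/2)\ln(1/\delta)}=zA\sqrt T/2$. The probability in the theorem then has lower limit at least
$$\mathbb P(G>z-\gamma)\ge\frac{\gamma}{2\sqrt{2\pi}}\,e^{-(z-\gamma/2)^2/2}.$$
This exceeds $e^{-z^2/2}$ once $z$ is large enough. ∎

The necessity of both corrections follows, for $A,B,m$ as in the theorem.

First, the right side of (5) is at least $A\sqrt{(\ln N)/2}$. If $K<\ln N$, then (2) fails online for every rate of the form $\kappa/\sqrt T$. The printed value $K=L$ can fall in this range: for $A=B=4$ and $m=2$, we have $N=4+6\cdot14=88$, whereas $e^L=64$.

Second, suppose the rate is not divided by $A$, so that $\kappa=\sqrt{8K}$. Then $\kappa A^2/8=(A/2)\cdot A\sqrt{K/2}$. Since $A\ge4$, inequality (2) fails online whatever the value of $K>0$.

## 5. Conclusions

The high-probability regret bound for similarity mappings can be proved without first bounding the expected regret. Consecutive weight vectors both sum to one, which gives the function $f$ two zeros. Bounded costs make $f$ concave, and Markov's inequality finishes the proof.

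This argument gives the theorem of Rakhlin et al. as printed, with half of its first term to spare. For online play the printed constants are false in general, and the argument gives the corrected ones. When $m\ge2$ and $A,B\ge2m$, its condition $K\ge\ln|\Pi_m|$ cannot be weakened.
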